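# An analysis of the size of Gaussian mixtures in long-horizon distributional reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures (GM) are used in distributional reinforcement learning because a few components seem to do the work of many atoms. The available general guarantees do not explain this, since they require a number of parameters that grows as a power of the horizon $H=1/(1-\gamma)$. We consider a fixed policy in a finite Markov decision process with $n$ state-action pairs. The rewards are scalar Gaussian mixtures with bounded means and with standard deviations between two positive constants. We prove that every return distribution is within $\varepsilon$, in total variation and in Wasserstein distance, of a mixture of $n^2\,\mathrm{polylog}(H/\varepsilon)$ Gaussians. No mixing assumption is made. The factor $n^2$ can be replaced by $\kappa m$, where $m$ counts the slow modes of the chain relative to a reference measure, and $\kappa$ is a sector constant that equals one in the reversible case. The logarithms then also involve the reference weight of the initial state. Both $n^2$ and $\kappa m$ are optimal up to the logarithmic factors. In contrast, atoms, fixed components and mixtures with a common variance need a power of $H$ parameters, already with three states.

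## 1 Introduction

Distributional reinforcement learning (DRL) estimates the law of the discounted return (Bellemare et al., 2023). This law has to be stored with finitely many parameters, so the cost of an algorithm depends on how economical its representation is.

Gaussian mixtures were proposed for this purpose by Choi et al. (2019) and Nam et al. (2021). Antonetti et al. (2025) study the metrics with which they can be trained, and motivate them by their small size. Their agent has five components, whereas categorical and quantile agents use tens or hundreds of atoms. They examine the number of components through an ablation. What determines this number is left open.

The difficulty lies in long horizons. The return ranges over an interval of length of order $H$, while reward noise smooths it only at scale $\sqrt H$. Covering the range takes about $\sqrt H$ Gaussians. A central limit theorem does not settle the matter, because the chain may be reducible, periodic, or slow on many time scales at once.

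In this paper, we show that the Bellman equation confines the fine structure of the return to a few locations. Our contributions are as follows.

- For scalar GM rewards with bounded means and non-degenerate bounded variances, we prove that $\kappa m$ components suffice, up to logarithmic factors (Theorem 1). The product $\kappa m$ does not depend on the reward means and is at most $n^2$.
- We construct decision processes that need order $\kappa m$ components, and order $n^2$ components, even for constant accuracy (Theorem 2).
- We show that the saving is lost with atoms, with fixed components, and with a common variance (Theorem 3).
- We derive a Wasserstein bound for bounded noise-free rewards. For a known model with finite GM rewards as above, we also obtain a policy evaluation method whose arithmetic cost is polylogarithmic in $H/\varepsilon$ (Section 7).

These results concern representation and model-based evaluation for a fixed policy. They do not assert that gradient training finds the mixtures.

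## 2 Distributional RL

We fix a policy in a finite Markov decision process (MDP) and call its $n$ state-action pairs *states*. They form a Markov chain $(X_t)$ with transition matrix $P$. Given the trajectory, the rewards $R_t$ are independent with laws $\rho(X_t,X_{t+1})$. The discount satisfies $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The law of $\sum_{t\ge0}\gamma^tR_t$ given $X_0=x$ is denoted by $\eta(x)$.

We write $\mathrm{TV}$ for total variation and $W_1$ for the 1-Wasserstein distance. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Representations of the random return

Let $\mathcal M_K$ be the set of mixtures of at most $K$ univariate Gaussians, with free weights, means and variances. As in Antonetti et al. (2025), the rewards are themselves mixtures. For $\sigma\in(0,1]$, our assumption is

**(G)** Each $\rho(x,y)$ is a finite or infinite mixture of laws $\mathcal N(a,s^2)$ with $|a|\le1$ and $\sigma\le s\le1$.

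### 2.2 Slow modes and sector constant

A probability vector $\mu$ is *admissible* if $\nu:=\mu-\gamma\mu P\ge0$. Stationary distributions are admissible. So is the discounted occupancy measure of any initial distribution. The support of an admissible $\mu$ is closed under $P$, and we restrict the chain to it. Set

$$\langle f,g\rangle=\sum_x\mu(x)f(x)g(x),\qquad A=H(I-\gamma P),\qquad \mathcal E(f)=\langle Af,f\rangle ,$$

and let $\|\cdot\|$ be the norm of this inner product.

**Definition 1.** The *number of slow modes* $m(\Lambda)$ is the number of eigenvalues of $(A+A^*)/2$ that are at most $\Lambda$, counted with multiplicity. The *sector constant* $\kappa$ is the least number such that $|\langle Af,g\rangle|\le\kappa\sqrt{\mathcal E(f)\mathcal E(g)}$ for all $f,g$.

Since $\mathcal E(1)=1$, we have $m(\Lambda)\ge1$ for $\Lambda\ge1$. If $\mu$ is reversible, $m(\Lambda)$ is at most the number of eigenvalues of $P$ within $2\Lambda/H$ of $1$. Informally, it counts the metastable classes at the time scale of the horizon.

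**Lemma 1.** *Let $X\sim\mu$ and $Y\sim P(X,\cdot)$. Then*

$$\mathcal E(f)=\tfrac12\|f\|^2+\tfrac{\gamma H}2\,\mathbb E(f(Y)-f(X))^2+\tfrac H2\sum_x\nu(x)f(x)^2. \tag{1}$$

*Moreover $\|A\|\le2H$ and $1\le\kappa\le4H$. If $\mu$ is reversible, then $\kappa=1$. If every simple path of the transition graph visits at most $p$ states, then $\kappa\le p$. In particular $\kappa\le n$.*

### 2.3 Analysis of GM representations

Our main result is the following. All proofs are in the Appendix.

**Theorem 1.** *Assume (G). Let $\mu$ be admissible, $\mu(x)>0$ and $\varepsilon\in(0,1/2]$. Put*

$$L=\log\frac{H}{\sigma\varepsilon\mu(x)},\qquad m=m(CL^2/\sigma^2).$$

*There is $\hat\eta\in\mathcal M_K$ with $\mathrm{TV}(\eta(x),\hat\eta)\le\varepsilon$, $W_1(\eta(x),\hat\eta)\le\varepsilon$ and*

$$K\le C\,\kappa\,m\,\sigma^{-2}L^9 .$$

*In particular, $K\le Cn^2\sigma^{-2}\log^9(H/(\sigma\varepsilon))$ components suffice at every state.*

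The number of states enters the first bound only through $\kappa$, $m$ and $\log(1/\mu(x))$. We have not optimized the powers of $L$ and $\sigma$. Table 1 compares representations.

Table 1: Worst-case number of components for a small constant error, with at most three states and unit-variance Gaussian rewards with means in $[0,1]$.

| Representation | Metric | Components |
|---|---|---|
| Atoms, with free locations and weights | $W_1$ | $\ge cH$ |
| Components fixed before seeing the MDP | TV | $\ge c\sqrt H$ |
| GM with a common variance | TV | $\ge c\sqrt H$ |
| GM with free variances | TV and $W_1$ | $\le C\log^9H$ |

## 3 Related work

The standard guarantees for categorical and quantile representations are polynomial in the horizon and in the inverse accuracy (Bellemare et al., 2023; Gerstenberg et al., 2024). Bringas Miranda et al. (2026) show that $K$ moments give a $W_1$ error of order $\Delta/K$. Here $\Delta$ is the range of the return, in general of order $H$. Their maximum entropy reconstructions achieve faster rates under smoothness assumptions on the return density, as do the fixed reference mixtures of Cai et al. (2026). The constants then depend on derivatives of that density. Here we derive local derivative bounds from the MDP.

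The closest approximation results concern Gaussian location mixtures. Moment matching (Ghosal & van der Vaart, 2001; Zhang, 2009) approximates a unit-variance mixture with means in $[-M,M]$ by $O(M\sqrt{\log(1/\varepsilon)}+\log(1/\varepsilon))$ components. Ma et al. (2024) determine the optimal order. For Gaussian rewards of variance $\sigma^2$, these results apply with $M\asymp\sqrt H/\sigma$. Lemma 3 is a version of this classical argument. Theorem 1 removes the factor $\sqrt H$.

In continuous time, return distributions are related to invariant laws of randomly switched flows. Bakhtin et al. (2015) prove smoothness of such laws away from critical points, and Benaïm & Tough (2022) prove regularity under fast switching. We need quantitative estimates that are uniform over all transition probabilities.

Bounding a sector constant by a cycle decomposition, as in Lemma 1, is a known device (Mathieu, 2006; Komorowski et al., 2012). The weighted estimates of Section 4 follow the Caccioppoli method from elliptic regularity. Corollary 2 uses Bellman residual minimization, as in Cai et al. (2026). Rowland et al. (2024) compute categorical fixed points by a direct linear solve.

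## 4 Regularity of return densities

We first work with bounded rewards, to which (G) will be reduced by truncation. For $\tau\in(0,1]$, the assumption in this section is

**(F)** Each $\rho(x,y)$ is supported in $[-1,1]$ and has an absolutely continuous density $f$ on $\mathbb R$ with $\int f'^2/f\le\tau^{-2}$.

Let $F_k(x,z)$ be the $k$-th derivative in $z$ of the distribution function of $\eta(x)$. For each $z$, we view $F_k=F_k(\cdot,z)$ as a function on states. Let $V(x)=H\,\mathbb E[R_0\mid X_0=x]$. Fix an integer $N$ with $\log(64H)\le N\le H$, and set

$$\Lambda=\frac{C_0N}{\tau^2},\qquad d_0=\frac{C_0N^2\sqrt H}{\tau},\qquad \|g\|_*=\sup\{\langle g,f\rangle:\mathcal E(f)+\Lambda\|f\|^2\le1\}.$$

The absolute constant $C_0\ge8$ is chosen in Appendix A.3.

To leading order, the Bellman equation reads $(z-V)F_k\approx(A-k)F_{k-1}$. We therefore control one more derivative wherever multiplication by $z-V$ can be inverted. An energy identity shows that this is needed only on functions of small energy, which suggests the following definition.

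**Definition 2.** For $d>0$, a point $z\in\mathbb R$ is *$d$-regular* if, for all $f$,

$$\Lambda\|f\|^2\le\mathcal E(f)+(\Lambda/d)^2\|(z-V)f\|_*^2 .$$

Although $V$ may take $n$ different values, the slow modes limit the number of irregular locations at each scale.

**Lemma 2.** *A set of points that are not $d$-regular and are pairwise at least $6d$ apart has at most $8m(2\Lambda)$ elements.*

**Proposition 1.** *Assume (F).*

*(i) For $1\le k\le N+1$, we have $\int_{\mathbb R}\|F_k\|^2dz\le\tau^{-1}(\Lambda/H)^{k-1}$.*

*(ii) Let $z_0$ be $d$-regular, with $d_0\le d\le8H$. For every interval $I\subset[z_0-d/8,z_0+d/8]$ of length at most $d/(8N^2)$,*

$$\int_I\|F_N\|^2dz\le\frac H\tau\Big(\frac{C\kappa\Lambda N}{d}\Big)^{2(N-1)}.$$

Part (i) expresses the smoothing by the noise, at scale about $\sqrt H$. Part (ii) gives smoothness at scale about $d/\kappa$, which can be much larger. A dyadic decomposition combines the two.

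**Proposition 2.** *Assume (F). There is a partition of $[-H,H]$ into at most $C\kappa\,m(2\Lambda)\,\tau^{-2}N^{7/2}$ intervals with the following property. For every $x$ with $\mu(x)>0$, the density $F_1(x,\cdot)$ is within $L^1$ distance $C(HN/(\tau\mu(x)))^C2^{-N}$ of a nonnegative function that is a polynomial of degree at most $N$ on each interval and vanishes outside $[-H,H]$.*

## 5 From polynomials to Gaussian mixtures

It remains to convert polynomial pieces into Gaussians with nonnegative weights. A *box* is a set of parameters of the form $\{(a,s):|a-a_0|\le s_0,\ s_0^2\le s^2\le\frac98s_0^2\}$.

**Lemma 3.** *A mixture of laws $\mathcal N(a,s^2)$ whose mixing distribution is carried by a box is within $L^1$ distance $C2^{-N}$ of an element of $\mathcal M_{N+1}$. The new parameters can be taken in the support of the mixing distribution.*

**Lemma 4.** *Let $N\ge2$, and let $q$ be a polynomial of degree at most $N$ that is nonnegative on a bounded interval $I$. There is a nonnegative combination $g$ of at most $CN^{9/2}$ Gaussian densities with*

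$$\|q1_I-g\|_{L^1}\le C2^{-N}\int_Iq.$$

*Its means lie within $3|I|$ of $I$, and its standard deviations are at most $|I|$.*

The proof factors $q$ and uses the fact that a product of Gaussian kernels is a Gaussian kernel. The variances shrink near the roots of $q$ and near the ends of $I$.

## 6 Lower bounds

Both factors in Theorem 1 are needed. A ring of states acts as a clock, and the number of completed laps produces about $\kappa$ distinguishable peaks. Each absorbing state reached afterwards carries its own copy of these peaks.

**Theorem 2.** *Let $J,M\ge1$ be integers and $H\ge C(JM)^2$. There is an MDP with $10^6J+M$ states, satisfying (G) with $\sigma=1$, and a state $x$ such that*

$$\mathrm{TV}(\eta(x),\hat\eta)\ge1/4\qquad\text{for all }\hat\eta\in\mathcal M_K\text{ with }K\le JM/4 .$$

*For the discounted occupancy measure from $x$, we have $\kappa\le CJ$, and $m(\Lambda)\le M$ whenever $\Lambda\le c\sqrt H/J^2$.*

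For $\varepsilon=1/5$ and $H$ a large enough polynomial in $JM$, the threshold $CL^2$ of Theorem 1 lies in this range. Hence $c\kappa m$ components are necessary. Taking $10^6J$ and $M$ close to $n/2$ gives $cn^2$.

**Theorem 3.** *For every $H\ge2$, there is a three-state MDP with rewards $\mathcal N(0,1)$ and $\mathcal N(1,1)$, and a state $x$, for which the following hold.*

*(a) Every distribution with $K$ atoms is at $W_1$ distance at least $cH/K$ from $\eta(x)$.*

*(b) Every GM with a common variance that is within TV distance $1/10$ of $\eta(x)$ has at least $c\sqrt H$ components.*

*For fixed components, one state is enough.*

*(c) Suppose that the convex hull of $K$ distributions comes within TV distance $1/10$ of the return of every one-state MDP with reward $\mathcal N(r,1)$, $r\in[0,1]$. Then $K\ge c\sqrt H$.*

When discussing gradient bias, Antonetti et al. (2025) regard a common variance as an acceptable restriction in practice. Part (b) shows that it can be very costly at long horizons.

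## 7 Noise-free rewards and policy evaluation

Adding artificial noise extends Theorem 1 to all bounded rewards, at a coarser accuracy.

**Corollary 1.** *Let the rewards have arbitrary laws on $[-1,1]$, and let $\sigma\in(0,1]$. With $K$ as in Theorem 1, some $\hat\eta\in\mathcal M_K$ satisfies $W_1(\eta(x),\hat\eta)\le\sigma\sqrt H+\varepsilon$.*

For example, the normalized return $(1-\gamma)\sum_t\gamma^tR_t$ is within $W_1$ distance $2H^{-1/2}$ of a mixture of $Cn^2\log^9H$ Gaussians.

The partition in Proposition 2 can be computed from the transition matrix and the mean rewards. This gives an evaluation method that needs neither $H$ Bellman iterations nor $\sqrt H$ grid points.

**Corollary 2.** *Assume (G), with a known model and at most $K_0$ components per reward. One can compute piecewise polynomial approximations of all return distribution functions, with $L^2$ (Cramér) error at most $\varepsilon\in(0,1/2]$, in a number of operations polynomial in $n$, $K_0$, $1/\sigma$ and $\log(H/\varepsilon)$. Operations are exact real arithmetic, comparisons, and evaluations of elementary functions and of the normal distribution function.*

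## 8 Conclusion

Under (G), with $\sigma$ fixed, the worst-case number of Gaussians needed for a return distribution is $\kappa m$ up to logarithmic factors. It is at most $n^2$ up to such factors at every horizon. Free means and free variances are both necessary for this saving. It remains open whether temporal-difference learning can find mixtures of this size, and whether a comparable bound holds for joint laws of multidimensional returns.

## A Proofs of main results

### A.1 Proof of Lemma 1

Identity (1) follows by expanding the square and using

$$\gamma\,\mathbb Ef(Y)^2+\sum_x\nu(x)f(x)^2=\|f\|^2. \tag{2}$$

By (2) and Jensen's inequality, $\|\gamma P\|\le1$, so $\|A\|\le2H$. Since $\mathcal E(f)\ge\|f\|^2/2$, we get $\kappa\le4H$. Taking $f=g$ gives $\kappa\ge1$. In the reversible case $A$ is self-adjoint and positive, so $\kappa=1$ by Cauchy–Schwarz.

For the path bound, add a vertex $\partial$ at which all functions vanish. Define flows

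$$\phi(x,y)=\gamma\mu(x)P(x,y),\qquad\phi(x,\partial)=(1-\gamma)\mu(x),\qquad\phi(\partial,y)=\nu(y).$$

Inflow equals outflow at every vertex, and $\langle Af,g\rangle=H\sum_{x,y}\phi(x,y)(f(x)-f(y))g(x)$. So $\phi$ is a nonnegative combination of unit flows along simple cycles, each of length $j\le p+1$. Loops contribute zero.

A cycle of length $j\ge2$ contributes the form $b(f,g)=\sum_i(f_i-f_{i+1})g_i$, for which $b(f,f)=\frac12\sum_i(f_i-f_{i+1})^2$. This form is unchanged if we subtract from $g$ its mean $\bar g$ on the cycle. The cycle Laplacian has spectral gap $4\sin^2(\pi/j)\ge16/j^2$. Hence $\sum_i(g_i-\bar g)^2\le j^2b(g,g)/8$, and

$$|b(f,g)|\le\tfrac j2\sqrt{b(f,f)b(g,g)}.$$

Summing over cycles with Cauchy–Schwarz gives $\kappa\le(p+1)/2\le p$. □

### A.2 Proof of Lemma 2

Let $z_1<\dots<z_r$ be such points. There are unit vectors $f_i$ with $\mathcal E(f_i)<\Lambda$ and $\|(z_i-V)f_i\|_*<d/\sqrt\Lambda$. Thus $|\langle(z_i-V)f_i,f_j\rangle|\le\sqrt2\,d$ for all $i,j$.

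Multiplication by $V$ is self-adjoint. Exchanging $i,j$ and subtracting therefore gives $|z_i-z_j|\,|\langle f_i,f_j\rangle|\le2\sqrt2\,d$. For $i\ne j$ it follows that $\langle f_i,f_j\rangle^2\le\frac2{9(i-j)^2}$. The operator $G=\sum_i\langle\cdot,f_i\rangle f_i$ then satisfies

$$\|G\|_{\mathrm{HS}}^2=\sum_{i,j}\langle f_i,f_j\rangle^2\le2r.$$

Let $\Pi$ be the spectral projection of $(A+A^*)/2$ onto the eigenvalues at most $2\Lambda$. Since $\mathcal E(f_i)<\Lambda$, we have $\|\Pi f_i\|^2\ge1/2$. Therefore $r/2\le\operatorname{tr}(\Pi G)\le\sqrt{2r\,m(2\Lambda)}$, which gives $r\le8m(2\Lambda)$. □

### A.3 Proof of Proposition 1

Given the trajectory, the return is a sum of independent variables $\gamma^tR_t$. Their densities have derivatives of $L^1$ norm at most $\gamma^{-t}/\tau$. So each $F_k$ with $k\ge1$ is smooth, bounded and supported in $[-H,H]$. Also $F_1\le1/\tau$, which gives $\int\|F_1\|^2\le1/\tau$.

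Let $X\sim\mu$, $Y\sim P(X,\cdot)$ and $R\sim\rho(X,Y)$. The law of $Y$ is at most $2\mu$. Put $v=(1-\gamma)z-R$ and $u=v/\gamma$, so that $z+u=(z-R)/\gamma$. Differentiating the Bellman equation gives

$$\gamma^kF_k(X,z)=\mathbb E[F_k(Y,z+u)\mid X]. \tag{3}$$

We also have $H\,\mathbb E[v\mid X]=z-V(X)$. For $k\ge1$, both $F_k(\cdot,z)$ and $F_k(Y,z+u)$ vanish when $|z|>H$. We may thus assume $|z|\le H$, so $|v|\le2$ and $|u|\le4$. For $k\le N\le H$, we have $\gamma^k\ge1/4$ and $H(1-\gamma^k)\le k$.

Let $w>0$ be a smooth weight with $|w'|\le w/\ell$ and $|w''|\le w/\ell^2$, where $\ell\ge1$. A shift by at most $4$ changes $w$ by a bounded factor. Define

$$Q_k=\int w\|F_k\|^2,\qquad E_k=\int w\,\mathcal E(F_k),\qquad D_k=\int w\|(z-V)F_k\|_*^2,$$

$$U_k=H\int w\Big\{\mathbb E\big(F_k(Y,z+u)-\gamma^kF_k(X,z)\big)^2+\sum_x\nu(x)F_k(x,z)^2\Big\},$$

$$T_k=E_k+HQ_{k+1}+\Lambda Q_k .$$

All integrals are in $z$. Until $C_0$ is chosen, the constants $C$ do not depend on it.

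**Step 1: the noise controls one more derivative.** If $R$ has a density $f$ as in (F), then for bounded smooth $G$ and any constant $a$,

$$|\mathbb EG'(R)|=\Big|\int(G-a)f'\Big|\le\tau^{-1}\big(\mathbb E(G(R)-a)^2\big)^{1/2}.$$

Apply this given $(X,Y)$, with $G(r)=F_k(Y,(z-r)/\gamma)$ and $a=\gamma^kF_k(X,z)$. Jensen's inequality in $Y$ and (3) yield

$$\mathbb E\big[(F_k(Y,z+u)-\gamma^kF_k(X,z))^2\mid X\big]\ge\tau^2\gamma^{2k}F_{k+1}(X,z)^2.$$

Hence $HQ_{k+1}\le16U_k/\tau^2$.

Next write $F_k(Y,z)-F_k(X,z)$ as

$$[F_k(Y,z)-F_k(Y,z+u)]+[F_k(Y,z+u)-\gamma^kF_k(X,z)]-(1-\gamma^k)F_k(X,z).$$

The square of the first term is at most $4\int_{-4}^4F_{k+1}(Y,z+t)^2dt$. By (1), $E_k\le C(HQ_{k+1}+U_k+kQ_k)$. Altogether,

$$E_k+HQ_{k+1}\le C(U_k/\tau^2+NQ_k),\qquad1\le k\le N. \tag{4}$$

**Step 2: an energy identity.** By (3), the expectation in $U_k$ equals $\mathbb EF_k(Y,z+u)^2-\gamma^{2k}\|F_k\|^2$. Substitute $\gamma z+R=z-v$ for $z$ in the integral of the first term, and use (2). We obtain

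$$U_k=H(1-\gamma^{2k})Q_k+\gamma H\int\mathbb E\big[(w(z-v)-w(z))F_k(Y,z)^2\big]. \tag{5}$$

For $w\equiv1$ this gives $U_k\le2kQ_k$. Then $Q_{k+1}\le32NQ_k/(\tau^2H)$, which proves (i) when $C_0\ge32$.

**Step 3: the drift.** Let $2\le k\le N$. By Taylor's formula,

$$F_{k-1}(Y,z+u)=F_{k-1}(Y,z)+uF_k(Y,z)+\zeta,\qquad|\zeta|\le4\int_{-4}^4|F_{k+1}(Y,z+t)|\,dt.$$

Insert this in (3) at order $k-1$ and multiply by $\gamma H$. The result is

$$(z-V)F_k=AF_{k-1}-H(1-\gamma^k)F_{k-1}-e,$$

where

$$e=H\,\mathbb E\big[v(F_k(Y,z)-F_k(X,z))+\gamma\zeta\mid X\big].$$

By (1), $\int_{-H}^H w\|e\|^2\le C(HE_k+H^2Q_{k+1})\le CHT_k$. We have $\|Af\|_*\le\kappa\sqrt{\mathcal E(f)}$, $\|g\|_*\le\|g\|/\sqrt\Lambda$ and $k\le\Lambda$. Therefore

$$D_k\le C\big(\kappa^2T_{k-1}+HT_k/\Lambda\big). \tag{6}$$

**Step 4: the effect of the weight.** In (5), we have $|w(z-v)-w(z)+w'(z)v|\le Cw(z)/\ell^2$. By Cauchy–Schwarz and (1),

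$$\big|H\,\mathbb E[vF_k(Y,z)^2]-\langle(z-V)F_k,F_k\rangle\big|\le2H\,\mathbb E|F_k(Y,z)^2-F_k(X,z)^2|\le C\sqrt{H\mathcal E(F_k)}\,\|F_k\|.$$

It follows that

$$U_k\le2NQ_k+C\big(\ell^{-1}\sqrt{D_kT_k}+\ell^{-1}\sqrt{HE_kQ_k}+\ell^{-2}HQ_k\big).$$

Put $\theta=\ell^{-1}\sqrt{H/\Lambda}$. Using (6) and $Q_k\le T_k/\Lambda$, we get

$$U_k\le C(N/\Lambda+\theta+\theta^2)T_k+C\kappa\ell^{-1}\sqrt{T_{k-1}T_k}. \tag{7}$$

**Step 5: use of regularity.** Let $z_1$ be the midpoint of $I$, and take

$$\ell=\frac d{8N^2},\qquad w(z)=\operatorname{sech}\frac{z-z_1}\ell,\qquad B=\frac{\kappa\Lambda N}d .$$

Since $d\ge d_0$, we have $\ell\ge1$ and

$$\frac N\Lambda=\frac{\tau^2}{C_0},\qquad\theta\le\frac{8\tau^2}{C_0}\le1,\qquad\frac{\Lambda H}{d^2}\le\frac1{C_0},\qquad\frac\kappa{\tau^2\ell}\le8B. \tag{8}$$

For $|z-z_0|\le d/4$,

$$\|(z_0-V)f\|_*^2\le2\|(z-V)f\|_*^2+\frac{d^2}{8\Lambda}\|f\|^2.$$

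So the inequality of Definition 2 holds at $z$, with its right side multiplied by $3$. We apply it to $f=F_k(\cdot,z)$.

For $|z-z_0|>d/4$, we have $w\le2e^{-N^2}$. Since $d\le8H$, we also have $\Lambda/H\le64HB^2\le e^NB^2$. By (i), this region contributes at most $2\tau^{-1}B^{2(k-1)}$ to $Q_k$. The two regions together give

$$\Lambda Q_k\le3E_k+3(\Lambda/d)^2D_k+2\Lambda\tau^{-1}B^{2(k-1)}. \tag{9}$$

Combining (4) and (6)–(9), for $2\le k\le N$,

$$T_k\le\frac C{C_0}T_k+CB\sqrt{T_{k-1}T_k}+CB^2T_{k-1}+2\Lambda\tau^{-1}B^{2(k-1)}.$$

Choose $C_0\ge32$ so that $C/C_0\le1/2$. Young's inequality then gives

$$T_k\le CB^2T_{k-1}+C\Lambda\tau^{-1}B^{2(k-1)}.$$

By (i) and $\|A\|\le2H$, we have $T_1\le4H\Lambda/\tau$. Induction yields $\Lambda Q_N\le T_N\le4H\Lambda\tau^{-1}(CB)^{2(N-1)}$. Since $w\ge1/2$ on $I$, this proves (ii). □

### A.4 Proof of Proposition 2

Start from $[-H,H]$. Bisect an interval $I$ whenever $d=4|I|$ is at least $d_0$ and the midpoint of $I$ is not $d$-regular.

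At a fixed depth, the midpoints split into $24$ families that are $6d$-separated. By Lemma 2, at most $192\,m(2\Lambda)$ intervals are bisected at each depth. There are at most $C\log H\le CN$ depths. So there are at most $CN\,m(2\Lambda)$ final intervals, each of length at least $1$.

We cut each final interval into equal cells of length $h$.

- If $4|I|\ge d_0$, its midpoint is $4|I|$-regular. We use $\lceil C\kappa\Lambda N\rceil$ cells, with $C$ large, and apply Proposition 1(ii).
- If $4|I|<d_0$, we use $\lceil d_0\sqrt{\Lambda/H}\rceil$ cells and apply Proposition 1(i).

In both cases there are at most $C\kappa\tau^{-2}N^{5/2}$ cells, which gives the stated total. Each cell satisfies

$$h^{N-1}\Big(\int_{\text{cell}}\|F_N\|^2\Big)^{1/2}\le C\sqrt{H/\tau}\;2^{-N}.$$

On a cell, let $q$ be the Taylor polynomial of degree $N-2$ of $F_1(x,\cdot)$ at the left end. Since $|F_N(x,z)|\le\|F_N\|/\sqrt{\mu(x)}$,

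$$\sup_{\text{cell}}|F_1(x,\cdot)-q|\le h^{N-2}\int_{\text{cell}}|F_N(x,\cdot)|\le C\sqrt{\frac H{h\tau\mu(x)}}\;2^{-N}=:\delta.$$

The polynomial $q+\delta$ is nonnegative on the cell and within $2\delta$ of the density. Since $\kappa\le4H$, we have $1/h\le CH\tau^{-2}N^{5/2}$. Integrating over $[-H,H]$ completes the proof. □

### A.5 Proof of Lemma 3

Rescale so that $a_0=0$ and $s_0=1$. Let $\varphi$ be the standard normal density, let $h_j$ be its orthonormal Hermite polynomials, and put $b_j(a,s)=\int h_j\,d\mathcal N(a,s^2)$. These coefficients satisfy

$$\sum_jb_j(a,s)\frac{t^j}{\sqrt{j!}}=\exp\big(at+(s^2-1)t^2/2\big).$$

Hence $b_j(a,s)=2^{-j}b_j(2a,\tilde s)$, where $\tilde s^2=4s^2-3\in[1,3/2]$. By Parseval's identity,

$$\sum_jb_j(2a,\tilde s)^2=\int\frac{\mathcal N(z;2a,\tilde s^2)^2}{\varphi(z)}\,dz\le C.$$

Thus $\sum_{j>N}b_j(a,s)^2\le C4^{-N}$ throughout the box.

By Carathéodory's theorem, a distribution on at most $N+1$ points of the support has the same averages of $b_1,\dots,b_N$ as the given mixing distribution. The difference $g$ of the two mixture densities then satisfies $\|g\|_{L^1}\le(\int g^2/\varphi)^{1/2}\le C2^{-N}$. □

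### A.6 Proof of Lemma 4

Normalize so that $I=[0,1]$ and $\int_Iq=1$. We write $y_+^0=1_{y>0}$.

**Reduction to products of ramps.** Roots of $q$ in $(0,1)$ have even multiplicity. So $q$ is a product of factors $f_i\ge0$ on $I$, each of which is affine or of the form $\lambda((z-a)^2+b^2)$ with $\lambda>0$. We expand them as follows.

- An affine factor equals $f_i(0)(1-z)+f_i(1)z$.
- A quadratic factor with $a\in[0,1]$ equals $\lambda(z-a)_+^2+\lambda(a-z)_+^2+\lambda b^2$.
- A quadratic factor with $a<0$ is expanded in powers of $z$, and one with $a>1$ in powers of $1-z$.

In each case the coefficients are nonnegative, with sum at most $8\sup_If_i$. It follows that, almost everywhere, $q1_I$ is a nonnegative combination of functions

$$\psi(z)=\prod_{j=1}^r(\pm(z-a_j))_+^{e_j},\qquad r\le N+2,\quad e_j\in\{0,1\}.$$

The first two factors are $1_{z>0}$ and $1_{z<1}$. All the $a_j$ belong to one set $\mathcal A\subset[0,1]$ of at most $N+2$ points.

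For every complex $\zeta$,

$$\sup_{z\in I}|z-\zeta|\le C\exp\int_0^1\log|z-\zeta|\,dz.$$

Indeed, if $|\zeta|\ge2$, then $|z-\zeta|$ varies by a factor at most $3$ on $I$. Otherwise the supremum is at most $3$ and the integral is at least $-1-\log2$. By Jensen's inequality, the coefficients of the combination therefore sum to at most $C^N\exp\int_I\log q\le C^N$.

It now suffices to approximate each $\psi$ within $e^{-C_2N}$ in $L^1$, for a large constant $C_2$, by a nonnegative Gaussian mixture whose parameters lie in a common region covered by $CN^{7/2}$ boxes. We then sum these mixtures and apply Lemma 3 in each box.

**One factor.** Let $\alpha=e^{-C_3N}$ and $\beta=C_4N$. The constant $C_3$ is chosen large in terms of $C_2$, and then $C_4$ large in terms of both. For $e\in\{0,1\}$, put

$$k_t(y)=e^{-\beta^2(y-t)^2/(2t^2)},\qquad g_e(y)=\frac1{Z_e}\int_\alpha^2t^{e-1}k_t(y)\,dt,$$

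where

$$Z_e=\int_{1/2}^{3/2}u^{-e-1}e^{-\beta^2(u-1)^2/2}du\ge c/\beta.$$

The measure $Z_e^{-1}t^{e-1}dt$ on $[\alpha,2]$ has mass at most $W=CC_3C_4N^2$. In particular $g_e\le W$.

By the substitution $u=y/t$, the part of $g_e(y)$ with $|y-t|\le t/2$ is at most $y_+^e$. It equals $y^e$ when $y\in[2\alpha,1]$. The remaining part is at most $We^{-\beta^2/8}$. For $y\le0$, we also have $g_e(y)\le We^{-\beta^2/2}e^{-|y|}$.

Set $\tilde\psi(z)=\prod_jg_{e_j}(\pm(z-a_j))$. On $[0,1]$, we compare $\psi$ and $\tilde\psi$ factor by factor, outside a set of length $2r\alpha$ on which both are bounded by a constant. Outside $[0,1]$, one of the first two factors has a negative argument. This gives

$$\|\psi-\tilde\psi\|_{L^1}\le CN\alpha+CNW^{N+2}e^{-\beta^2/8}\le\tfrac12e^{-C_2N}.$$

**The product.** The function $\tilde\psi$ is an integral, against a positive measure of mass at most $W^r$, of the Gaussian kernels

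$$\prod_jk_{t_j}(\pm(z-a_j))=\omega\,e^{-(z-a)^2/(2s^2)},\qquad s^{-2}=\beta^2\sum_jt_j^{-2}.$$

Here $\omega$ is the value of the product at $z=a$. With $t_*=\min_jt_j$, we have $t_*/(\beta\sqrt r)\le s\le1$.

If $\operatorname{dist}(a,\mathcal A)>3t_*/2$, the factor with $t_j=t_*$ shows that $\omega\le e^{-\beta^2/8}$. Discarding these kernels costs at most $CW^re^{-\beta^2/8}\le\frac12e^{-C_2N}$ in $L^1$. The remaining parameters satisfy

$$\frac\alpha{\beta\sqrt{N+2}}\le s\le1,\qquad\operatorname{dist}(a,\mathcal A)\le\min(3,\ CN^{3/2}s).$$

This region has $O(N)$ geometric scales in $s$. Each scale needs $O(|\mathcal A|N^{3/2})$ boxes. The total is $O(N^{7/2})$, as required. □

### A.7 Proof of Theorem 1

Let $N=\lceil C_1L\rceil$ with $C_1\ge4$, so that $N\ge\log(64H)$. Call a quantity *negligible* if it is at most $C(HN/(\sigma\mu(x)))^Ce^{-cN}$. It suffices to prove that both errors are negligible. They are then at most $\varepsilon$ for a large absolute constant $C_1$.

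Write $R_t=a_t+s_t\xi_t$, where the $\xi_t$ are independent standard normals, independent of the states and of all the $(a_t,s_t)$.

**Case $N>H$.** Given the $(a_t,s_t)$, the return is Gaussian with mean in $[-H,H]$ and standard deviation in $[\sigma,\sqrt H]$. This region is covered by $CH/\sigma\le CN/\sigma$ boxes. Lemma 3 gives negligible TV error with $CN^2/\sigma$ components.

**Case $N\le H$.** Let $\chi$ be an even 1-Lipschitz function with values in $[0,1]$. We take it equal to $1$ on $[-\sqrt N,\sqrt N]$ and to $0$ outside $[-\sqrt N-1,\sqrt N+1]$. Replace each $\xi_t$ by a variable $\tilde\xi_t$ with density proportional to $\varphi\chi^2$. This law is centered, and it is within $Ce^{-N/4}$ of $\mathcal N(0,1)$ in TV and in $W_1$. Its Fisher information is

$$\frac{4\int((\sqrt\varphi\,\chi)')^2}{\int\varphi\chi^2}\le C.$$

First replace the variables with $t\ge1$, using optimal couplings. The return moves by at most $CHe^{-N/4}$ in expectation. The independent term $s_0\xi_0$ turns this into a TV bound $CHe^{-N/4}/\sigma$. Replacing $\xi_0$ then costs $Ce^{-N/4}$. So the truncation is negligible in TV, and also in $W_1$.

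Divide the truncated rewards by $b=\sqrt N+2$. Fisher information is convex under mixing, so (F) holds with $\tau=c\sigma/\sqrt N$. The chain is unchanged, and $2\Lambda\le CL^2/\sigma^2$.

Apply Proposition 2, and then Lemma 4 on each cell. Rescale by $b$ and normalize the total mass. The resulting mixture $\hat\eta$ has negligible TV error, and its number of components is at most

$$C\kappa m\tau^{-2}N^{7/2}\cdot N^{9/2}\le C\kappa m\sigma^{-2}L^9.$$

**Wasserstein error.** In both cases, the components of $\hat\eta$ have means and standard deviations bounded by $C\sqrt N H$. The second moment of $\eta(x)$ is at most $2H^2$. By Cauchy–Schwarz,

$$W_1(\eta(x),\hat\eta)\le\int|z|\,d|\eta(x)-\hat\eta|\le C\sqrt N H\sqrt{\mathrm{TV}(\eta(x),\hat\eta)},$$

which is negligible.

For the last assertion, take $\mu=(1-\gamma)\sum_t\gamma^tP^t(x,\cdot)$. Then $\mu(x)\ge1/H$, $m\le n$ and $\kappa\le n$. □

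### A.8 Proof of Theorem 2

**Construction.** Put $p=10^6J$, $t_0=180\sqrt H$ and $q=p/t_0$. The assumption on $H$ ensures that $q\le1$ and $5Jt_0\le H/(8M)$.

There are $p$ ring states with reward $\mathcal N(0,1)$. There are $M$ absorbing states with rewards $\mathcal N(r_i,1)$, where $r_i=\frac12+\frac i{2M}$. At each step, a ring state is left with probability $q$. The chain then moves to the next ring state, except from state $p$. From there it returns to state $1$ with probability $1-1/J$, and otherwise enters a uniformly chosen absorbing state. We start at $x=1$.

Let $j$ be the number of laps, $T$ the time spent in the ring, and $i$ the absorbing state reached. Each value of $(i,j)$ has probability at most $1/(JM)$. Given $j$, the time $T$ has mean $jt_0$ and variance at most $jt_0^2/p$. The return is $Hr_i\gamma^T+\xi$, where $\xi$ is an independent centered Gaussian of variance at most $H$.

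**Separated peaks.** For $0\le t\le5Jt_0$, we have $\gamma^t\ge1-1/(8M)$. On this range, the slope of $t\mapsto Hr_i\gamma^t$ has modulus in $[2/5,2]$. So the points

$$z_{ij}=Hr_i\gamma^{jt_0},\qquad 1\le i\le M,\quad1\le j\le4J,$$

are at least $2t_0/5$ apart for equal $i$. For distinct $i$, they are at least $3H/(8M)\ge t_0$ apart. Let $I_{ij}$ be the interval of radius $t_0/20$ around $z_{ij}$. The concentric triples $3I_{ij}$ are disjoint.

Consider the event on which $j\le4J$, $|T-jt_0|\le t_0/80$ and $|\xi|\le t_0/40$. On this event the return lies in $I_{ij}$. By Chebyshev's inequality, it fails with probability at most

$$e^{-4}+\frac{25600J}p+\frac{1600H}{t_0^2}\le\frac18.$$

Given $\hat\eta\in\mathcal M_K$, discard the at most $K$ pairs for which $3I_{ij}$ contains a component mean. Let $\psi$ be the sum of $1_{I_{ij}}-1_{3I_{ij}\setminus I_{ij}}$ over the remaining pairs. Every component density is monotone on each remaining triple, so $\int\psi\,d\hat\eta\le0$. On the other hand,

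$$\int\psi\,d\eta(x)\ge\frac78-\frac K{JM}-\frac18\ge\frac12 .$$

Since $|\psi|\le1$, the TV distance is at least $1/4$.

**Spectral quantities.** Lemma 1 gives $\kappa\le p+1$. For the occupancy measure, $\nu=(1-\gamma)\delta_1$, and the ring has mass at most $\mathbb ET/H=Jt_0/H$.

For $k<p$, the quantity $H\mu(k)q$ is the expected discounted number of moves from $k$ to $k+1$. One such move occurs during the first lap. By Jensen's inequality, $H\mu(k)q\ge\gamma^{t_0}\ge7/8$.

If $f$ vanishes on the absorbing states, (1) now gives

$$\mathcal E(f)\ge\frac15\Big(f(1)^2+\sum_{k<p}(f(k+1)-f(k))^2\Big)\ge\frac{\max f^2}{5p}\ge\frac{H\|f\|^2}{5pJt_0}.$$

These functions form a subspace of codimension $M$. The min–max principle proves the bound on $m(\Lambda)$. □

### A.9 Proof of Theorem 3

The initial state has reward $\mathcal N(0,1)$ and moves to $y_1$ or $y_0$ with equal probability. State $y_1$ has reward $\mathcal N(1,1)$. It moves to $y_0$ with probability $1/H$ and otherwise stays. State $y_0$ is absorbing, with reward $\mathcal N(0,1)$. The accumulated noise has variance $v=1/(1-\gamma^2)\in[1,H]$.

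On the branch through $y_1$, the noise-free return is $\gamma H(1-\gamma^T)$, where $\mathbb P(T>t)=\gamma^t$. We can write $T=\lceil\log U/\log\gamma\rceil$ with $U$ uniform on $[0,1]$, and then $|\gamma^T-U|\le1/H$. So the noise-free return gives mass at most $6/H$ to each unit interval. Consequently

$$\eta(x)=\tfrac12\mathcal N(0,v)+\tfrac12\eta_1,$$

where $\eta_1$ has density at most $C/H$.

(a) For small $c$, at least half of the mass of $\eta_1$ is at distance at least $cH/K$ from any given $K$ points. This mass must be transported.

(b) The interval $[-3\sqrt H,3\sqrt H]$ has mass at least $0.49$ under $\eta(x)$, hence at least $0.39$ under the mixture. The common standard deviation $s$ is therefore at most $7\sqrt H$. The mixture gives mass at least $0.99$ to a union of $K$ intervals of length $6s$. Under $\eta(x)$, this union has mass at most $\frac12+CK/\sqrt H$. Hence $K\ge c\sqrt H$.

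(c) The return is $\mathcal N(Hr,v)$. For $r=7j/\sqrt H$ with $0\le j\le\sqrt H/7$, the intervals $[Hr-3\sqrt H,Hr+3\sqrt H]$ are disjoint. Each of them must receive mass greater than $1/2$ from one of the $K$ distributions. No distribution can do this for two of them. □

### A.10 Proofs of Corollaries 1 and 2

For Corollary 1, add independent $\mathcal N(0,\sigma^2)$ noise to each reward. Then (G) holds, and the return moves by at most $\sigma\sqrt H$ in $W_1$. Apply Theorem 1. □

For Corollary 2, let $\mu$ be the discounted occupancy measure of the uniform distribution. It is obtained by a linear solve and satisfies $\mu(x)\ge1/(nH)$. Take $N=\lceil C_1\log(nH/(\sigma\varepsilon))\rceil$ and $b=\sqrt N+2$. We partition $[-bH,bH]$ as follows.

- If $N\le H$, we construct the partition of Appendix A.4 for the truncated and rescaled model, using the upper bound $\min(n,4H)$ for $\kappa$. We then multiply it by $b$. Truncation preserves mean rewards, so $V$ is known. Each regularity test asks whether an explicit $n\times n$ matrix is positive semidefinite.
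- If $N>H$, we use equal cells of length between $\sigma/4$ and $\sigma/2$. The $j$-th derivative of each return density is at most $C\sqrt{j!}\,\sigma^{-j-1}$, so Taylor approximation of degree $N$ has negligible error.

Let $\mathcal S$ be the affine space of functions that equal $0$ to the left of the partition, equal $1$ to its right, and are polynomials of degree at most $N+1$ on each cell. Integrating the density approximations shows that every $F_0(x,\cdot)$ is within a negligible $L^2$ distance $\delta$ of $\mathcal S$. The tails are controlled by the $W_1$ truncation bound of Appendix A.7, which holds for every $N$.

The Bellman operator $(\mathcal TG)(x,z)=\mathbb E[G(Y,(z-R)/\gamma)\mid X=x]$ is affine and fixes $F_0$. By Jensen's inequality and a change of variable, it contracts the distance $\max_x\|G(x,\cdot)-G'(x,\cdot)\|_{L^2}$ by a factor $\sqrt\gamma$.

Let $G\in\mathcal S^n$ minimize $\sum_x\|(G-\mathcal TG)(x,\cdot)\|_{L^2}^2$. The minimum is at most $4n\delta^2$. Hence, for $C_1$ large,

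$$\max_x\|G(x,\cdot)-F_0(x,\cdot)\|_{L^2}\le\frac{2\sqrt n\,\delta}{1-\sqrt\gamma}\le4H\sqrt n\,\delta\le\varepsilon.$$

Finding $G$ is a linear least squares problem of size polynomial in $n$, $1/\sigma$ and $N$. Its coefficients are sums of inner products of piecewise polynomials and their Gaussian convolutions. Integration by parts evaluates each of them with polynomially many of the permitted operations. □
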